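# The stability radius under Savage's risk criteria as a function of Hölder's exponent: attainable curves and rank reversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Boolean investment problem with Savage's risk criteria, $n$ assets, $m\ge2$ market states and $s\ge2$ risks. One of the three parameter spaces carries the $l_p$ norm and the other two carry $l_\infty$. For sufficiently large $n$ we construct feasible sets and tables of objective values on which the known bounds on the stability radius of a Pareto optimal portfolio are asymptotically best possible. With the table held fixed, the radius approximates uniformly in $p$ every function that lies between the bounds and meets explicit necessary conditions. For the portfolio and market state spaces, these conditions are just the comparison inequalities between $l_p$ norms. For the risk space there is exactly one more, a three-point inequality. We also determine how often two portfolios can exchange stability ranks, with logarithmic margin $\varepsilon$, as $p$ varies. The maximum is $\ln n/(2\varepsilon)+O(1)$ for the portfolio space as $n\to\infty$, and exactly $\lceil \ln m/(2\varepsilon)\rceil-1$ for the market state space. For the risk space it is $(\kappa_s+o(1))/\sqrt\varepsilon$ as $\varepsilon\to0$, where $\kappa_s=(\ln s)/\sqrt2+O(1)$.

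## 1 Preliminaries

The risk data of an investment problem are estimates, so an investor needs to know how large an error a Pareto optimal portfolio can withstand. This amount is the stability radius. It depends on the norm used to measure errors, and the choice of norm is left to the investor.

For linear criteria the radius is given by a formula [1], and its computation is studied in [2, 3]. For Savage's minimax criteria, bounds were found for Chebyshev's norm in [4] and for Hölder's norm in the portfolio space in [5]. Related estimates cover Wald's criteria [6] and the stability of the whole Pareto set [7]. Korotkov, Nikulin and Emelichev [8] place the $l_p$ norm in each of the three parameter spaces in turn. They give lower and upper bounds on the radius and show that these are attained in special cases. In their case study, which starts from a table of objective values of five portfolios, two pairs of portfolios change places in the stability ranking as $p$ grows.

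These theorems concern one exponent at a time, and the case study raises two questions that they leave open. Which curves between the bounds can the radius follow as $p$ varies? How often can the ranking of two portfolios change? We answer both for all three placements of the norm, allowing arbitrary feasible sets, sufficiently many assets and an error that tends to zero. To our knowledge, neither question has been treated before.

Several tools come from other fields. Writing a Lipschitz function as a lower envelope of cones is McShane's idea [9]. The extremal role of vectors $(1,\tau,\dots,\tau)$ among $l_p$ norms is known from the work of Sakai and Iwata [10] on Rényi entropies. Our Lemma 4 is a form of their result, with a direct proof. Concavity relative to a two-parameter family of curves goes back to Beckenbach [11]. The constant $V_s$ below and its estimates are due to Reeb and Wolf [12], and the variational problem in Theorem 5 is of the type studied by Deuschel and Zeitouni [13]. Minima of $l_p$ norms with varying $p$ also occur in simultaneous approximation [14, 15], where the aim is a short list of solutions serving every $p$.

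## 2 Basic notations and concepts

Let $X\subseteq\{0,1\}^n$, $|X|\ge2$, be the set of feasible portfolios. The risk matrix $R\in\mathbf R^{m\times n\times s}$ has cuts $R_k\in\mathbf R^{m\times n}$ with rows $R_{ik}$. Savage's criteria are
$$f_k(x,R_k)=\max_{1\le i\le m}R_{ik}x\to\min_{x\in X},\qquad 1\le k\le s .$$
Write $f=(f_1,\dots,f_s)$, and let $P^s(R)$ be the Pareto set. For $p\in[1,\infty]$ we use the three norms of [8]:
$$\text{A: }\max_{k,i}\|R_{ik}\|_p,\qquad \text{B: }\max_k\big\|(\|R_{ik}\|_\infty)_{i}\big\|_p,\qquad \text{C: }\big\|(\max_i\|R_{ik}\|_\infty)_{k}\big\|_p .$$
The corresponding stability radii of $x^0\in P^s(R)$ are
$$\rho_\nu(x^0,p)=\inf\{\|R'\|:\ x^0\notin P^s(R+R')\},\qquad \nu=1,2,3 .$$

Let $1/p+1/p'=1$, and let $g^+(x)$ be the componentwise positive part of $f(x,R)-f(x^0,R)$. With all minima taken over $x\in X\setminus\{x^0\}$, put
$$\varphi_1=\min\frac{\|g^+(x)\|_\infty}{\|x\|_{p'}+\|x^0\|_{p'}},\qquad \varphi_2=\min\frac{\|g^+(x)\|_\infty}{\|x+x^0\|_1},\qquad \varphi_3=\min\frac{\|g^+(x)\|_p}{\|x+x^0\|_1},$$
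$$\psi_1=\min\frac{\|g^+(x)\|_\infty}{\|x-x^0\|_{p'}},\qquad \psi_2=\min\frac{\|g^+(x)\|_\infty}{\|x-x^0\|_1},\qquad \psi_3=\min\frac{\|g^+(x)\|_p}{\|x-x^0\|_1}.$$
Theorems 1, 4 and 6 of [8] state that
$$\varphi_1\le\rho_1\le\psi_1,\qquad \varphi_2\le\rho_2\le m^{1/p}\psi_2,\qquad \varphi_3\le\rho_3\le\psi_3. \tag{1}$$
If $m=1$, then $\rho_3=\psi_3$ (see [1] and [8, Theorem 7]).

Call a positive function $r$ on $[1,\infty]$ **$d$-regular** if
$$r(q)\le r(p)\le d^{1/p-1/q}\,r(q)\qquad\text{for }p\le q. \tag{2}$$
Equivalently, $\ln r$ is a nondecreasing, $(\ln d)$-Lipschitz function of $t=1/p\in[0,1]$. The norms A, B, C satisfy (2) with $d=n,m,s$ respectively. Hence each radius is either identically zero or $d$-regular for that $d$.

A **table** is a set $X$ together with a prescribed objective vector for every $x\in X$. A matrix $R$ *fits* the table if $f(\cdot,R)$ takes the prescribed values. For given $m$, the Pareto set and all bounds in (1) depend only on the table.

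Let $x^1,\dots,x^K$ be Pareto optimal portfolios of a table, and fix one of the three norms. The table **realizes** functions $r_1,\dots,r_K$ **within $\eta$** if some nonnegative matrix that fits it satisfies
$$|\ln\rho_\nu(x^l,p)-\ln r_l(p)|\le\eta\qquad\text{for all } 1\le l\le K,\ p\in[1,\infty].$$

Let $\varepsilon>0$. Two Pareto optimal portfolios with positive radii undergo $N$ **$\varepsilon$-reversals** if there are exponents $p_0>\dots>p_N$ at which the numbers $\ln\big(\rho_\nu(x^1,p_j)/\rho_\nu(x^2,p_j)\big)$ alternate in sign and exceed $\varepsilon$ in absolute value. We denote by $\mathrm{Rev}_\nu(d,\varepsilon)$ the largest such $N$ (zero if there is none) over all problems whose $l_p$ space has dimension $d$. The other two dimensions are unrestricted.

## 3 Theoretical aspects of stability: main results

All proofs are given in the Appendix.

### 3.1 Case A: $l_p$ in the portfolio space $\mathbf R^n$

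The ratio $\psi_1/\varphi_1$ never exceeds $2n^{1/p'}$. The first theorem fills a band of asymptotically this width.

**Theorem 1.** *For every $K$ there is $n_0$ with the following property. Let $n\ge n_0$, $\eta=n^{-1/4}$, $m,s\ge2$ and $\sigma_1,\dots,\sigma_K>0$. There is a table on $n$ assets with Pareto optimal portfolios $x^1,\dots,x^K$ such that*
$$\frac{\sigma_l}{2n^{1/p'}}\le\varphi_1(x^l,p)\le\frac{e^\eta\sigma_l}{2n^{1/p'}},\qquad \psi_1(x^l,p)=\sigma_l ,$$
*and which realizes within $\eta$ every $K$-tuple of $n$-regular functions with $\varphi_1(x^l,\cdot)\le r_l\le\psi_1(x^l,\cdot)$.*

The two bounds are themselves permitted choices of $r_l$. Thus, on this table, no estimate that uses only the feasible set and the objective values improves either bound by more than a factor $e^\eta$ at any exponent. The same remark applies to Theorems 2 and 4.

**Corollary 1.** *For fixed $\varepsilon>0$ and all sufficiently large $n$,*
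$$\Big\lceil\frac{\ln n}{2\varepsilon}\Big\rceil-2\le \mathrm{Rev}_1(n,\varepsilon)\le\Big\lceil\frac{\ln n}{2\varepsilon}\Big\rceil-1 .$$

### 3.2 Case B: $l_p$ in the market state space $\mathbf R^m$

Here the result holds for each fixed $m\ge2$, even when no two portfolios share an asset.

**Theorem 2.** *Let $m,s\ge2$, $\eta>0$ and $\sigma_1,\dots,\sigma_K>0$. For some $n$ there is a table of pairwise disjoint portfolios, among them Pareto optimal $x^1,\dots,x^K$ with $\varphi_2(x^l)=\psi_2(x^l)=\sigma_l$, which realizes within $\eta$ every $K$-tuple of $m$-regular functions with $\sigma_l\le r_l(p)\le m^{1/p}\sigma_l$. If $s\ge3$, all portfolios of the table can be made Pareto optimal.*

Every $m$-regular function $r$ lies in such a band, with $\sigma=r(\infty)$. So for $m,s\ge2$, the positive uniform limits of the curves $\rho_2(x^0,\cdot)$ are exactly the $m$-regular functions.

**Corollary 2.** *For all $m\ge2$ and $\varepsilon>0$,*
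$$\mathrm{Rev}_2(m,\varepsilon)=\Big\lceil\frac{\ln m}{2\varepsilon}\Big\rceil-1 .$$

**Corollary 3.** *Fix $m,s\ge2$, an integer $K$ and finitely many exponents in $[1,\infty)$. There is a table with $K$ Pareto optimal portfolios, each having $\varphi_2=\psi_2=1$, with the following property. For any choice of a strict ordering of these portfolios at each of the exponents, some matrix that fits the table produces exactly these orderings by $\rho_2$.*

### 3.3 Case C: $l_p$ in the risk space $\mathbf R^s$

In this case (2) is no longer the only constraint. Let $s\ge2$. A **two-level curve** is a function
$$E_{\beta,\tau}(p)=\beta\,\|(1,\underbrace{\tau,\dots,\tau}_{s-1})\|_p,\qquad \beta>0,\quad 0\le\tau\le1 .$$
Call an $s$-regular function $r$ **two-level concave** if, for every two-level curve $E$ and all $p_1<p<p_2$,
$$r(p_1)\ge E(p_1)\ \text{ and }\ r(p_2)\ge E(p_2)\quad\Longrightarrow\quad r(p)\ge E(p). \tag{3}$$

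**Theorem 3.** *Fix $s\ge2$ and $m\ge1$, and let $n$ vary. For a positive function $r$ on $[1,\infty]$ the following are equivalent:*

1. *$r$ is a uniform limit of curves $\rho_3(x^0,\cdot)$;*
2. *$r$ is two-level concave;*
3. *on every finite set of exponents, $r$ coincides with $\rho_3(x^0,\cdot)$ for some problem whose portfolios are single assets.*

In particular, we obtain the best possible bounds on the radius in terms of its values for the Manhattan and Chebyshev norms.

**Corollary 4.** *Let $s\ge2$, $\alpha=\rho_3(x^0,1)$ and $\beta=\rho_3(x^0,\infty)>0$. Then, for $1\le p<\infty$,*
$$\big(\beta^p+(s-1)^{1-p}(\alpha-\beta)^p\big)^{1/p}\le\rho_3(x^0,p)\le\min\{\alpha,\ s^{1/p}\beta\}.$$
*For any $0<\beta\le\alpha\le s\beta$, each of these bounds is attained by some problem at all $p$ simultaneously.*

Fixing the table adds no further constraint.

**Theorem 4.** *For every $K$ and $s\ge2$ there is $n_0$ with the following property. Let $n\ge n_0$, $\eta=n^{-1/4}$, $m\ge2$ and $\sigma_1,\dots,\sigma_K>0$. There is a table on $n$ assets with Pareto optimal portfolios $x^1,\dots,x^K$ such that*
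$$\frac{\sigma_l}{2n}\le\varphi_3(x^l,p)\le\frac{e^\eta\sigma_l}{2n},\qquad\psi_3(x^l,p)=\sigma_l,$$
*and which realizes within $\eta$ every $K$-tuple of two-level concave functions with $\varphi_3(x^l,\cdot)\le r_l\le\psi_3(x^l,\cdot)$.*

Condition (3) changes the order of magnitude of the number of reversals. Put $\lambda=\ln(s-1)$ and
$$v(z)=\frac{z^2}{4\cosh^2((z-\lambda)/2)},\qquad V_s=\max_{z\ge0}v(z),\qquad w(t,c)=\frac{v(c/t)}{c}.$$
An **$\varepsilon$-chain of length $N$** consists of numbers $0\le t_0<\dots<t_N\le1$ and $0\le c_0<\dots<c_N\le\infty$ such that
$$\mu_j:=\int_{t_{j-1}}^{t_j}\int_{c_{j-1}}^{c_j}w(t,c)\,dc\,dt>2\varepsilon,\qquad 1\le j\le N .$$
Finally, let
$$\kappa_s=\sup\int\sqrt{\tfrac12\,w(t,c(t))\,c'(t)}\;dt .$$
The supremum is over positive, continuous, piecewise $C^1$ functions $c$ with positive one-sided derivatives, defined on closed subintervals of $(0,1]$.

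**Theorem 5.** *For $s\ge2$ and $\varepsilon>0$, the number $\mathrm{Rev}_3(s,\varepsilon)$ equals the maximum length of an $\varepsilon$-chain. Moreover,*
$$\mathrm{Rev}_3(s,\varepsilon)\le\sqrt{\frac{2V_s+\ln s}{\varepsilon}},\qquad \lim_{\varepsilon\to0}\sqrt\varepsilon\;\mathrm{Rev}_3(s,\varepsilon)=\kappa_s .$$
*Here $2V_s\le\kappa_s^2\le2V_s+\ln s$ and $\lambda^2/4\le V_s\le\lambda^2/4+1$, so $\kappa_s=(\ln s)/\sqrt2+O(1)$.*

If no margin is required, there can be exponentially many reversals even with two linear criteria.

**Theorem 6.** *For all sufficiently large $n$ there is a problem with $n$ assets, $m=1$, $s=2$ and nonnegative integer risks of $O(n)$ bits, in which the strict order of two Pareto optimal portfolios by $\rho_3$ alternates $\Omega(2^{n/4}/n)$ times on $1\le p\le2$.*

## 4 Case Study

Consider five single-asset portfolios, one market state and two risks.

Table 1: Objective values

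| | $x^1$ | $x^2$ | $x^3$ | $x^4$ | $x^5$ |
|---|---|---|---|---|---|
| Risk 1 | 10 | 50 | 22 | 66 | 61 |
| Risk 2 | 50 | 10 | 55 | 10 | 21 |

The Pareto set is $\{x^1,x^2\}$. The portfolios are disjoint, so $\varphi_3=\psi_3$, and (1) gives
$$\rho_3(x^1,p)=\tfrac12\|(12,5)\|_p,\qquad \rho_3(x^2,p)=\tfrac12\min\{16,\ 11\cdot2^{1/p}\}.$$
The first curve attains the lower bound of Corollary 4, and the second attains the upper bound.

Table 2: Stability radii

| | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| $x^1$ | 8.5 | 6.5 | 6 |
| $x^2$ | 8 | 7.78 | 5.5 |

Both extreme norms favor $x^1$, yet the Euclidean radius of $x^2$ is almost 20% larger.

The case study in [8] has eight risks, and $2V_8+\ln8<6$. By Theorem 5, no problem with eight risks has more than 24 reversals with margin $\varepsilon=0.01$ in Case C. If the $l_p$ norm is placed on eight market states instead, Corollary 2 shows that the maximum is exactly 103.

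## 5 Conclusion

With at least two states, at least two risks and enough assets, the bounds (1) cannot in general be tightened using the objective values alone. In the limit, the only relations between the radii at different exponents are (2) in Cases A and B, and (2) together with (3) in Case C. The additional relation reduces the number of reversals from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$.

Our constructions choose the feasible set freely. They do not describe the attainable curves for a prescribed set $X$ or for a fixed small $n$. We also have no closed form for $\kappa_s$.

## 6 Appendix

For $x\ne x^0$, let $\delta_k(x)$ be the infimum of $\|Q\|$ over all $Q\in\mathbf R^{m\times n}$ such that
$$f_k(x,R_k+Q)\le f_k(x^0,R_k+Q). \tag{4}$$
Here $\|Q\|$ is the norm A, B or C with $s=1$. In Case C it coincides with norm A at $p=\infty$, so it does not depend on $p$. Put $\delta(x)=(\delta_1(x),\dots,\delta_s(x))$.

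**Lemma 1.** *The radius of $x^0$ equals $\min_{x\ne x^0}\|\delta(x)\|_\infty$ in Cases A and B, and $\min_{x\ne x^0}\|\delta(x)\|_p$ in Case C.*

*Proof.* If $x$ dominates $x^0$ after a perturbation, every cut of that perturbation satisfies (4). Conversely, suppose every cut satisfies (4). Adding $\theta(x^0-x)^T$ to all rows lowers each difference $f_k(x)-f_k(x^0)$ by $\theta\|x-x^0\|_1$. Then $x$ dominates $x^0$, however small $\theta>0$ is. Since the cuts can be chosen independently, the formulas follow. ∎

We call the norm of $\delta(x)$ in Lemma 1 the *term* of $x$. If $f_k(x,R_k)\ge f_k(x^0,R_k)$, then $\delta_k(x)$ is the radius of $x^0$ in the one-criterion problem on $\{x,x^0\}$. Hence (1) also bounds $\delta_k(x)$.

**Construction.** Let $G_1,\dots,G_K$ be finite nonempty sets of nonzero, nonnegative vectors in $\mathbf R^s$, and let $h\ge1$ be an integer. The set $X$ consists of $K$ groups. Group $l$ contains a *leader* $x^l$ and one *rival* $x^{l,a}$ for each $a\in G_l$. We use two layouts.

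- *Nested layout.* A leader consists of $h-1$ assets common to all portfolios and one tag asset of its group. A rival consists of its leader and one private asset. Here $n=h-1+K+\sum_l|G_l|$.
- *Disjoint layout.* All portfolios are pairwise disjoint. A leader has one asset and a rival has $h$ assets.

Let $a_{\max}$ be the largest coordinate occurring in the sets $G_l$. Put $M=4nms\,a_{\max}$ and $o^l=(lM,(K-l)M,0,\dots,0)$. The table assigns $o^l$ to $x^l$ and $o^l+a$ to $x^{l,a}$. All leaders are Pareto optimal.

To obtain a matrix, declare each risk $k$ of each rival either *hard* or *soft*, and require
$$R_{ik}x^l=o^l_k\ \text{ for all } i,\qquad R_{ik}x^{l,a}=\begin{cases}o^l_k+a_k,& i=1\text{ or the risk is hard},\\ o^l_k,&\text{otherwise.}\end{cases}$$
In the nested layout, give the common assets risk $0$, the tag asset risk $o_k^l$, and the private asset risk $a_k$ or $0$. In the disjoint layout, put the whole risk of a portfolio on one of its assets. For every choice of hard and soft risks, this matrix is nonnegative and fits the table.

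A portfolio from another group exceeds $x^l$ by at least $M$ in the first or second criterion. Its term, and its contribution to each $\varphi_\nu$ and $\psi_\nu$, is therefore at least $M/(2n)$. For a rival of $x^l$ these quantities are at most $ms\,a_{\max}<M/(2n)$. So only a leader's own rivals affect its radius and its bounds.

**Lemma 2.** *Let $m\ge2$, $x^0=x^l$ and $x=x^{l,a}$. Put $\omega_h(p)=\big(h^{1/p'}+(h+1)^{1/p'}\big)^{-1}$.*

*(a) In the nested layout, a hard risk has $\delta_k(x)=a_k$ in Cases A and C. A soft risk has $\delta_k(x)=a_k\omega_h(p)$ in Case A and $\delta_k(x)=a_k/(2h+1)$ in Case C.*

*(b) In the disjoint layout and Case B, a soft risk has $\delta_k(x)=a_k/(h+1)$, and a hard risk has*
$$\frac{m^{1/p}a_k}{h+m}\le\delta_k(x)\le\frac{m^{1/p}a_k}{h+1}.$$

*Proof.* The upper estimates for hard risks and the lower estimates for soft risks follow from (1). We prove the remaining ones. Write $o=o_k^l$.

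(a) It suffices to treat Case A. Suppose the risk is hard and $Q$ satisfies (4). Take a state $i$ in which the perturbed risk of $x^0$ is largest. Then $(R_{ik}+Q_i)(x-x^0)\le0$. So the entry of $Q_i$ at the private asset is at most $-a_k$, and $\|Q\|\ge a_k$.

Suppose the risk is soft, and put $\delta=a_k\omega_h(p)$. Let
$$Q_1=-\delta\,x^T/\|x\|_p,\qquad Q_2=\delta\,(x^0)^T/\|x^0\|_p,$$
with all other rows zero. Then $\|Q\|=\delta$. In state 2, both portfolios have risk $o+\delta h^{1/p'}$. In state 1, the risk of $x$ is $o+a_k-\delta(h+1)^{1/p'}$, which is the same number. In all other states it is $o$. Hence (4) holds.

(b) For a soft risk, put $\delta=a_k/(h+1)$ and $Q_1=\delta(x^0-x)^T$, with all other rows zero. Then $\|Q\|=\delta$, and both portfolios have maximum risk $o+\delta$.

For a hard risk, let $Q$ satisfy (4) and put $\delta=\|Q\|$. The perturbed risk of $x^0$ is at most $o+\delta$. That of $x$ in state $i$ is at least $o+a_k-h\|Q_i\|_\infty$. So $\|Q_i\|_\infty\ge(a_k-\delta)/h$ for every $i$, and $\delta\ge m^{1/p}(a_k-\delta)/h$. Thus $\delta\ge m^{1/p}a_k/(h+m^{1/p})$, which gives the claim. ∎

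For $\Lambda,\theta>0$ define the grid
$$\Gamma(\Lambda,\theta)=\{(e^{i\theta},e^{-j\theta}):\ i,j=0,1,\dots,\lceil\Lambda/\theta\rceil\}.$$

**Lemma 3.** *Let $r$ be $d$-regular and $u_-\le r\le u_+\le e^\Lambda u_-$, where one of $u_-,u_+$ is constant and the other is a constant multiple of $d^{1/p}$. Call $(\alpha,\beta)\in\Gamma(\Lambda,\theta)$ covering if $\max\{\alpha u_-,\beta u_+\}\ge r$ on $[1,\infty]$. Then for every $p_0$ some covering pair satisfies*
$$\max\{\alpha u_-(p_0),\beta u_+(p_0)\}\le e^\theta r(p_0).$$

*Proof.* Round $r(p_0)/u_-(p_0)\in[1,e^\Lambda]$ and $r(p_0)/u_+(p_0)\in[e^{-\Lambda},1]$ up to grid values $\alpha$ and $\beta$. At $p_0$, both $\alpha u_-$ and $\beta u_+$ lie between $r(p_0)$ and $e^\theta r(p_0)$. By (2), the constant one of these functions is at least $r$ on $[p_0,\infty]$, and the other is at least $r$ on $[1,p_0]$. ∎

**Proof of Theorem 1.** Put $\theta=\eta/2$ and $\Gamma=\Gamma(\ln 2n,\theta)$. Use the nested layout with
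$$G_l=\{\sigma_l(\alpha,\beta,0,\dots,0):(\alpha,\beta)\in\Gamma\},\qquad h=n+1-K-K|\Gamma| .$$
Since $|\Gamma|=O(\sqrt n\ln^2n)$, we have $e^{-\theta}n\le h\le n-1$ for $n\ge n_0(K)$. Put $u_-=1/(2n^{1/p'})$ and $u_+=1$. Then $u_-\le\omega_h\le e^\theta u_-$. The table has $\varphi_1(x^l,\cdot)=\sigma_l\omega_h$ and $\psi_1(x^l,\cdot)=\sigma_l$, as required.

Given $r_l$, apply Lemma 3 to $r_l/\sigma_l$. Make the first risk soft for covering pairs, and make all remaining risks hard. By Lemma 2, a noncovering pair has term $\sigma_l\alpha\ge\sigma_l\ge r_l$. A covering pair has term $\sigma_l\max\{\alpha\omega_h,\beta\}\ge r_l$. At each exponent, some covering pair has term at most $e^{2\theta}r_l$. Lemma 1 gives $r_l\le\rho_1(x^l,\cdot)\le e^\eta r_l$. ∎

**Proof of Theorem 2.** Choose $h$ with $(h+m)/(h+1)\le e^\eta$. Use the disjoint layout with
$$G_l=\{(h+1)\sigma_l(\alpha,\beta,0,\dots,0):(\alpha,\beta)\in\Gamma(\ln m,\eta)\}.$$
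Then $\varphi_2(x^l)=\psi_2(x^l)=\sigma_l$.

Apply Lemma 3 to $r_l/\sigma_l$ with $u_-=1$ and $u_+=m^{1/p}$. Again make only the first risk of each covering pair soft. Associate with a covering pair the function $\sigma_l\max\{\alpha,\beta m^{1/p}\}$, and with any other pair the function $\sigma_l\alpha m^{1/p}$. All these functions are at least $r_l$, and their minimum is at most $e^\eta r_l$. By Lemma 2, each term lies between $e^{-\eta}$ times its associated function and that function itself. Hence $e^{-\eta}r_l\le\rho_2(x^l,\cdot)\le e^\eta r_l$.

If $s\ge3$, redefine the third risk in every state as $2M$ for leaders and $2M-a_1-a_2$ for $x^{l,a}$. A leader's own rivals still have $g_3^+=\delta_3=0$, so its radius and bounds are unchanged. Within a group, the first three criteria now have constant sum, so no portfolio dominates another. Portfolios from different groups are incomparable in the first two criteria. ∎

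**Proof of Corollaries 1 and 2.** Let $L=\ln d$, where $d=n$ or $d=m$. By (2), the logarithm of the ratio of two radii is $L$-Lipschitz in $t\in[0,1]$. So $N\ge1$ reversals require $2\varepsilon N<L$. This proves both upper bounds.

For the lower bounds, split $[0,1]$ into $N\ge1$ equal intervals. Let $\ln r_1$ and $\ln r_2$ be continuous and piecewise linear in $t$, with slopes $(L,0)$ and $(0,L)$ on alternate intervals. Choose their initial values so that their difference takes the values $\mp L/(2N)$ alternately at the endpoints of the intervals. Realizing these functions within $\eta$ gives $N$ reversals whenever
$$L/(2N)-2\eta>\varepsilon. \tag{5}$$

In Case B, apply Theorem 2 with $\sigma_l=r_l(\infty)$. If $2\varepsilon N<L$, then (5) holds for small $\eta$.

In Case A, apply Theorem 1 with $\sigma_l=r_l(1)$. For large $n$ we have $\varphi_1\le\sigma_ln^{-1/p'}\le r_l\le\sigma_l$. With $N=\lceil L/(2\varepsilon)\rceil-2$ we get $L/(2N)-\varepsilon>2\varepsilon^2/L$. This exceeds $2n^{-1/4}$ for large $n$, so (5) holds. ∎

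**Proof of Corollary 3.** Let $t_1<\dots<t_J$ be the reciprocals of the exponents, and let $t_0=0$. Put $L=\ln m$ and $\theta=L\min_j(t_j-t_{j-1})/(2K)$. Let $\pi_j(l)\in\{1,\dots,K\}$ be the prescribed position of $x^l$ at $t_j$, in increasing order of radius. Define $\ln r_l$ to be $0$ at $t_0$ and $Lt_j/2+\theta\pi_j(l)$ at $t_j$. Let it be linear between these points and constant after $t_J$. All its slopes lie in $[0,L]$. Now apply Theorem 2 with $\sigma_l=1$ and $\eta=\theta/3$. ∎

The next two lemmas concern Case C.

**Lemma 4** (cf. [10])**.** *For every nonzero, nonnegative $a\in\mathbf R^s$, the function $p\mapsto\|a\|_p$ is two-level concave.*

*Proof.* Only (3) needs proof. Let $b=(\beta,\gamma,\dots,\gamma)$ with $\beta\ge\gamma\ge0$. Suppose $\|a\|_q\ge\|b\|_q$ for $q=p_1,p_2$, and let $p_1<p<p_2$. Put $\alpha=\|a\|_\infty$ and
$$D(y)=|\{k:a_k>y\}|-|\{k:b_k>y\}| .$$
Then $D\ge0$ on $[\gamma,\alpha)$ and $D\le0$ elsewhere. For finite $q$,
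$$I(q):=\int_0^\infty y^{q-1}D(y)\,dy=\frac{\|a\|_q^q-\|b\|_q^q}{q}.$$
We must show $I(p)\ge0$. If $\alpha\le\gamma$, then $D\le0$, and $I(p_1)\ge0$ forces $D=0$ almost everywhere. So assume $\alpha>\gamma$.

If $p_2=\infty$, then $\alpha\ge\beta$, so $D\ge0$ on all of $[\gamma,\infty)$. Thus $(y^p-\gamma^{p-p_1}y^{p_1})D(y)\ge0$, and $I(p)\ge\gamma^{p-p_1}I(p_1)\ge0$.

If $p_2<\infty$, consider the increasing concave function $z^{(p-p_1)/(p_2-p_1)}$. Its secant $A_1+A_2z$ through $z=\gamma^{p_2-p_1}$ and $z=\alpha^{p_2-p_1}$ has $A_1,A_2\ge0$. Substituting $z=y^{p_2-p_1}$ shows that $y^p-A_1y^{p_1}-A_2y^{p_2}$ is nonnegative on $[\gamma,\alpha]$ and nonpositive elsewhere. Multiplying by $D(y)/y$ and integrating gives $I(p)\ge A_1I(p_1)+A_2I(p_2)\ge0$. ∎

**Lemma 5.** *If $r$ is two-level concave, then for every $p_0$ there is a two-level curve $E\ge r$ with $E(p_0)=r(p_0)$.*

We say that such a curve *supports* $r$ at $p_0$.

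*Proof.* For $\tau\in[0,1]$, let $E_\tau$ be the two-level curve with parameter $\tau$ that equals $r$ at $p_0$. Let $U_-$ be the set of $\tau$ such that $r(p)>E_\tau(p)$ for some $p<p_0$. Define $U_+$ in the same way with $p>p_0$.

Both sets are open in $[0,1]$. They are disjoint, since for a common $\tau$ a slightly larger multiple of $E_\tau$ would violate (3). The curve $E_0$ is constant and $E_1$ is proportional to $s^{1/p}$, so (2) gives $0\notin U_+$ and $1\notin U_-$. As $[0,1]$ is connected, some $\tau$ belongs to neither set. ∎

**Proof of Theorem 3.** $(1\Rightarrow2)$. Conditions (2) and (3) are preserved under minima. So by Lemmas 1 and 4, every positive radius curve in Case C is two-level concave. Condition (2) passes to limits. To pass (3) to the limit, apply it to $\theta E$ with $0<\theta<1$, and then let $\theta\to1$.

$(2\Rightarrow3)$. Let $x^0$ be a single asset with zero risks. For each given exponent, take a curve $E_{\beta,\tau}$ supporting $r$ there, and add a single-asset portfolio with risk vector $2\beta(1,\tau,\dots,\tau)$ in every state. Then $\varphi_3=\psi_3$ is the minimum of the chosen curves. By (1), the radius equals $r$ at the given exponents.

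$(3\Rightarrow1)$. Applying statement 3 to pairs of exponents shows that $r$ is $s$-regular. If two $s$-regular functions agree at $t=0,1/J,\dots,1$, their logarithms differ by at most $(\ln s)/J$ everywhere. Let $J\to\infty$. ∎

**Proof of Corollary 4.** The upper bound is (2). By (2) again, $\tau=(\alpha-\beta)/((s-1)\beta)$ lies in $[0,1]$. The curve $E_{\beta,\tau}$ agrees with the radius at $p=1$ and $p=\infty$, so (3) gives the lower bound. The two bounds are $E_{\beta,\tau}$ and $\min\{E_{\alpha,0},E_{\beta,1}\}$. Both are radius curves by the construction in the previous proof. ∎

**Proof of Theorem 4.** Put $\theta=\eta/2$ and $J=\lceil s/\theta\rceil$. Use the nested layout with
$$G_l=\{\sigma_le^{i\theta}(1,j/J,\dots,j/J):\ 0\le i\le\lceil\ln(2n)/\theta\rceil,\ 0\le j\le J\}.$$
There are $O(Ks\sqrt n\ln n)$ rivals, so $e^{-\theta}n\le h\le n-1$ for $n\ge n_0(K,s)$. The table has $\varphi_3(x^l,\cdot)=\sigma_l/(2h+1)$ and $\psi_3(x^l,\cdot)=\sigma_l$, as required.

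Make all risks of $x^{l,a}$ soft if $\|a\|_p/(2h+1)\ge r_l(p)$ for every $p$. Otherwise make them all hard. By Lemma 2, the term is $\|a\|_p/(2h+1)$ in the first case and $\|a\|_p\ge\sigma_l$ in the second. Hence $\rho_3(x^l,\cdot)\ge r_l$.

Let $E_{\beta,\tau}$ support $r_l$ at $p_0$. Then
$$\sigma_l/(2h+1)\le r_l(\infty)\le\beta\le r_l(p_0)\le\sigma_l .$$
Round $(2h+1)\beta/\sigma_l$ up to $e^{i\theta}$ and $\tau$ up to $j/J$. The resulting $a\in G_l$ satisfies, for all $p$,
$$E_{\beta,\tau}(p)\le\frac{\|a\|_p}{2h+1}\le e^\theta(1+s/J)E_{\beta,\tau}(p)\le e^\eta E_{\beta,\tau}(p).$$
Its risks are therefore soft, and $\rho_3(x^l,p_0)\le e^\eta r_l(p_0)$. ∎

**Proof of Theorem 5.** Put $L=\ln s$. On $[0,1]\times[0,\infty]$ define the continuous function
$$\Phi(t,c)=\ln\|(1,e^{-c},\dots,e^{-c})\|_{1/t}.$$
For $t>0$ it equals $t\ln(1+e^{\lambda-c/t})$. The logarithms of two-level curves are exactly the functions $b+\Phi(\cdot,c)$ with $b\in\mathbf R$.

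With $z=c/t$ and $q=1/(1+e^{z-\lambda})$, we have $\Phi_t=\ln(1+e^{\lambda-z})+zq$. The derivative of this expression in $z$ is $-zq(1-q)=-v(z)/z$. Together with (2), this gives
$$0\le\Phi_t\le L,\qquad \Phi_{tt}=v(c/t)/t\le V_s/t,\qquad \Phi_{tc}=-w .$$
Consequently, for any functions $e_j=b_j+\Phi(\cdot,c_j)$, the differences $D_j=e_{j-1}-e_j$ satisfy
$$D_j(t'')-D_j(t')=\int_{t'}^{t''}\int_{c_{j-1}}^{c_j}w\,dc\,dt. \tag{6}$$
The integrals are oriented, and the identity extends to the boundary by continuity.

*Step 1: reversals give a chain.* Suppose the reversals occur at $t_0<\dots<t_N$. Let $e_j$ be the logarithm of a curve that supports, at $t_j$, the radius that is smaller there. At a neighboring point this radius is the larger one, by a factor exceeding $e^\varepsilon$. Hence $D_j(t_{j-1})<-\varepsilon$ and $D_j(t_j)>\varepsilon$. By (6), $c_{j-1}<c_j$ and $\mu_j>2\varepsilon$.

*Step 2: a chain gives reversals.* Take a chain of length $N\ge1$. Set $b_0=0$, and use (6) to choose $b_1,\dots,b_N$ successively so that $D_j(t_{j-1})=-\mu_j/2$ and $D_j(t_j)=\mu_j/2$. Each $D_j$ is nondecreasing. So $D_i(t_j)>\varepsilon$ for $i\le j$ and $D_i(t_j)<-\varepsilon$ for $i>j$. Summing these inequalities yields
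$$e_i(t_j)>e_j(t_j)+\varepsilon\qquad\text{for all } i\ne j. \tag{7}$$
Use the disjoint layout with $h=1$ and $K=2$. Put the vector $2e^{b_j}(1,e^{-c_j},\dots,e^{-c_j})$ into $G_1$ for even $j$ and into $G_2$ for odd $j$. Since $\varphi_3=\psi_3$, the logarithms of the two radii are $\min_{j\text{ even}}e_j$ and $\min_{j\text{ odd}}e_j$. By (7), the leaders undergo $N$ $\varepsilon$-reversals.

*Step 3: the upper bound.* Take a chain of length $N\ge1$, and put $\Delta_j=t_j-t_{j-1}$. Let $y_j^+$ and $y_j^-$ be the mean values on $[t_{j-1},t_j]$ of $\Phi_t(\cdot,c_{j-1})$ and $\Phi_t(\cdot,c_j)$ respectively, and let $y_j=(y_j^++y_j^-)/2$. These numbers lie in $[0,L]$, and $y_j^+-y_j^-=\mu_j/\Delta_j>2\varepsilon/\Delta_j$.

For $0<j<N$, let $T_j$ be the piecewise linear hat function on $[t_{j-1},t_{j+1}]$ with $T_j(t_j)=1$. Integration by parts gives
$$y_{j+1}^+-y_j^-=\int T_j(t)\,\Phi_{tt}(t,c_j)\,dt\le I_j:=V_s\int\frac{T_j(t)}t\,dt .$$
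Set $I_0=I_N=0$, $y_0=L$, $y_{N+1}=0$ and $1/\Delta_0=1/\Delta_{N+1}=0$. Then
$$\frac\varepsilon{\Delta_j}+\frac\varepsilon{\Delta_{j+1}}\le I_j+y_j-y_{j+1},\qquad 0\le j\le N .$$
Multiply by $\sqrt{t_j}$ and sum over $j$. By the Cauchy–Schwarz inequality, the left side becomes
$$\varepsilon\sum_{j=1}^N\frac1{\sqrt{t_j}-\sqrt{t_{j-1}}}\ge\varepsilon N^2 .$$
Concavity of the square root gives $\sum_j\sqrt{t_j}\,T_j(t)\le\sqrt t$, so $\sum_j\sqrt{t_j}\,I_j\le2V_s$. Finally,
$$\sum_{j=0}^N\sqrt{t_j}\,(y_j-y_{j+1})=L\sqrt{t_0}+\sum_{j=1}^N(\sqrt{t_j}-\sqrt{t_{j-1}})\,y_j\le L .$$
Therefore $\varepsilon N^2\le2V_s+L$.

*Step 4: the lower limit.* Call the integral in the definition of $\kappa_s$ the *weight* of a curve, and call the integral of $w$ over a rectangle its *mass*. Fix $\theta>0$ and a permitted curve of weight $S$. A short arc over $[t,t+\Delta]$ within one $C^1$ piece spans a rectangle of mass $(1+o(1))\,w\,c'\Delta^2$, uniformly as $\Delta\to0$. This is $2+o(1)$ times the squared weight of the arc.

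Cut each piece into arcs of weight $(1+\theta)\sqrt\varepsilon$, merging the remainder into the last arc. For small $\varepsilon$, the endpoints form an $\varepsilon$-chain of length $S/((1+\theta)\sqrt\varepsilon)-O(1)$. Hence
$$\liminf_{\varepsilon\to0}\sqrt\varepsilon\,\mathrm{Rev}_3(s,\varepsilon)\ge\kappa_s .$$
With Step 3, this also gives $\kappa_s^2\le2V_s+L$.

*Step 5: the upper limit.* Substitute $t=\xi^4$ and $c=(\zeta/(1-\zeta))^4$. On the unit square, the mass now has density
$$W(\xi,\zeta)=16\,\xi^2z^{-1/4}(1+\xi z^{1/4})^2v(z),\qquad z=c/t,$$
and the weight of a curve is $\int\sqrt{W\,d\xi\,d\zeta/2}$. The function $z^{-1/4}(1+z^{1/4})^2v(z)$ is bounded and tends to $0$ as $z\to0$ and as $z\to\infty$. So $W$ extends continuously to the closed square. Let $\chi$ be the modulus of continuity of $\sqrt{W/2}$ in the $l_1$ distance.

Take an $\varepsilon$-chain of length $N\ge3$ and discard its first and last rectangles. In the new coordinates, the diagonals of the remaining rectangles form a permitted curve, whose weight is at most $\kappa_s$. At most $2/\theta$ rectangles have $\Delta\xi+\Delta\zeta>\theta$. For each of the others, $\sqrt{\mu_j/2}$ exceeds the weight of its diagonal by at most $\chi(\theta)\sqrt{\Delta\xi\,\Delta\zeta}$. Since $\sum\sqrt{\Delta\xi\,\Delta\zeta}\le1$, we obtain
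$$(N-2-2/\theta)\sqrt\varepsilon\le\kappa_s+\chi(\theta).$$
Letting $\varepsilon\to0$ and then $\theta\to0$ shows that the upper limit is at most $\kappa_s$.

*Step 6: the constants.* Let $v(z^*)=V_s$. The weights of segments of the line $c=z^*t$ approach $\int_0^1\sqrt{V_s/(2t)}\,dt=\sqrt{2V_s}$. So $\kappa_s^2\ge2V_s$. Next, $V_s\ge v(\lambda)=\lambda^2/4$. With $y=(z-\lambda)/2$, we also have
$$v(z)=\frac{(\lambda/2+y)^2}{\cosh^2y}\le\frac{(\lambda^2/4+1)(1+y^2)}{\cosh^2y}\le\frac{\lambda^2}4+1 .$$
This completes the proof. ∎

**Proof of Theorem 6.** Let $s=2$, and let $w_0>0$ be the minimum of $w$ on $[1/2,1]^2$. Put
$$B=\lfloor n/2\rfloor-2,\qquad J=\big\lfloor\sqrt{w_02^B/45}\big\rfloor,\qquad \varepsilon=\frac{w_0}{9J^2}\ge5\cdot2^{-B}.$$
Then $J=\Theta(2^{n/4})$. The points $t_j=c_j=(J+j)/(2J)$, $0\le j\le J$, form an $\varepsilon$-chain, because $\mu_j\ge w_0/(4J^2)$.

Choose $b_j$ as in Step 2 above. Each $D_j$ has a zero and $|\Phi_c|\le1$, so $|b_j-b_{j-1}|\le1/(2J)$ and $|b_j|\le1/2$. Both coordinates of $e^{b_j}(1,e^{-c_j})$ thus lie in $[e^{-3/2},e^{1/2}]$. Multiply this vector by $2^B$ and round up to an integer vector $a^j$. For large $n$ its coordinates are below $2^{B+1}$. Rounding increases the logarithm of each $l_p$ norm by at most $5\cdot2^{-B}\le\varepsilon$. So (7) gives
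$$\|a^j\|_{1/t_j}<\|a^i\|_{1/t_j}\qquad\text{for all } i\ne j. \tag{8}$$

Introduce $2B+2$ assets with risk vectors $(2^i,0)$ and $(0,2^i)$, $0\le i\le B$. Each $a^j$ is the total risk of a unique set of these assets. At least $J/n$ of these sets have a common size $h$. Keep only those, in increasing order of $j$.

Add two single-asset portfolios $x^1$ and $x^2$ with risks $(M,0)$ and $(0,M)$, where $M=n2^{B+3}$. If $n$ is odd, add one unused asset with zero risks. The other feasible portfolios are obtained by joining the retained sets alternately to $x^1$ and to $x^2$. Both $x^1$ and $x^2$ are Pareto optimal.

Since $m=1$, we have $\rho_3=\psi_3$. In $\psi_3(x^l,p)$, a portfolio that does not contain $x^l$ contributes at least $M/n$. A portfolio obtained from $x^l$ contributes $\|a^j\|_p/h<M/n$. Hence $\rho_3(x^l,p)$ is the minimum of $\|a^j\|_p/h$ over the indices $j$ assigned to $x^l$. By (8), at $p=1/t_j\in[1,2]$ the portfolio to which $j$ is assigned has the strictly smaller radius. The order therefore alternates at least $J/n-1$ times. ∎
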